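# How Much Smoothing Do Label Costs Need? Sharp Thresholds for Counting Gaussian Models in an Image

Claude

*Autonomous unpublished manuscript*

**Abstract** Energies with smooth costs and label costs are meant to decide how many models an image contains. We find asymptotic thresholds for when they decide correctly. The image has $n$ pixels on a 4-connected grid, $K$ regions with fixed Gaussian models, and at most $n^{3/4}$ boundary pixels. Minimization is over all labelings and any number of Gaussians with covariances in a compact set. Let the Potts weight $\lambda$ lie between a large constant and $\log n$, let the label cost satisfy $\log\log n\ll h\ll n$, and put $T=\log(n/h)$.

The usual description-length energy has its threshold at $\lambda=T/4$. Below it, minimizers have spurious labels. Above it they are correct, provided $h$ is at least $8\lambda$ times the number of boundary pixels.

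Including mixing weights in the data costs lowers the threshold exponentially. If every merger of true regions is unprofitable and $\lambda\le\frac1{20}\log n$, then $\lambda\ge\frac14\log T$ suffices, and no smaller constant works for all models. For a common covariance the threshold is of order $\sqrt{\log T}$, and we locate it up to an additive $o(1)$. When $h\ge\log^2n$, these positive results for the weighted energy also hold for near-optimal fixed points of α-expansion and re-estimation.

**Keywords** Energy minimization · Label costs · Model selection · Potts model · Minimum description length

## 1 Two Energies for Unsupervised Segmentation

In unsupervised segmentation we observe a feature $x_p\in\mathbb R^d$ at each of $n$ pixels. We must produce a labeling $f$ and a model $\theta_l$ for each label in use. The number $M$ of these labels is part of the answer.

**The plain energy.** Let $N_\theta$ be the Gaussian density with parameters $\theta=(\mu,\Sigma)$, and let $|\partial f|$ count neighbouring pairs with different labels. The minimum description length (MDL) approach of Leclerc [14] and Zhu & Yuille [17] leads to

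$$E(f;\theta)=\overbrace{\sum_p-\log N_{\theta_{f_p}}(x_p)}^{\text{data cost}}+\overbrace{\lambda\,|\partial f|}^{\text{smooth cost}}+\overbrace{h\,M}^{\text{label cost}}.\tag{1}$$

This is energy (37) of Delong, Osokin, Isack & Boykov [8], with Gaussian models.

**The weighted energy.** For finite mixtures, [8] also gives each label a weight $\omega_l>0$. Keeping the smooth cost, we obtain

$$E(f;\theta,\omega)=\sum_p-\log\big(\omega_{f_p}N_{\theta_{f_p}}(x_p)\big)+\lambda\,|\partial f|+h\,M,\qquad \sum_l\omega_l\le1.\tag{2}$$

Boykov *et al.* [4] use such weights to remove a bias towards segments of equal size.

Delong *et al.* minimize these energies approximately by α-expansion [5] and re-estimation [13]. Their experiments indicate that the two regularizers together find the right models where either one alone fails. Their guarantees concern the energy value, however, and $\lambda$ and $h$ are tuned or taken from an information criterion. This leaves open whether the minimizer has the right number of models, and for which $\lambda$ and $h$.

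**Our results.** We answer this for Gaussian images, under the assumptions of Section 2. The label cost enters the thresholds through

$$T=\log(n/h).$$

| Energy | True models | Critical $\lambda$ |
|---|---|---|
| plain (1) | any (success needs $h$ above the boundary cost) | $\frac14T$ |
| weighted (2) | unmergeable, worst case | $\frac14\log T$ |
| weighted (2) | unmergeable, common covariance | $\frac D4\sqrt{2\log T}+\text{const}$ |

Here $D$ is the *largest* Mahalanobis distance between two true means.

**Related work.** The closest work is that of Aue & Lee [1], who prove consistency of BIC and MDL segmentations under regularity and size conditions on the regions. We place no such condition on the competing labelings, and our thresholds are set by labels scattered over isolated pixels. For Potts estimators in one dimension see [6].

Without smooth costs, hard assignment is known to bias the parameters [7]. The consistency results of [3, 10] for related criteria concern the optimum of a population criterion, which need not be the generating model. For the ordinary mixture likelihood, Gassiat & van Handel [11] show that the minimal penalty has order $\log\log n$.

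György *et al.* [12] showed that an optimal entropy-constrained quantizer has infinitely many cells if the source has heavier tails than the distortion measure accounts for. Rajkowski [16] found a similar effect for Bayesian partitions. Our lower bounds use this idea. Here the model family is correct, and the mismatch in the tails is created by the minimization itself. We also use the likelihood-ratio union bound of Barron & Cover [2] and the contour counting of Peierls [15].

Section 2 states the theorems, Section 3 explains them informally, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Thresholds for (1) and (2)

### 2.1 The Image Model

Fix $K\ge2$ distinct Gaussians $N_k$ with parameters $\theta_k^*=(m_k,S_k)$, and proportions $\pi_k>0$ summing to 1. Fitted means are arbitrary. Fitted covariances range over a fixed compact set $\mathcal C$ of positive definite matrices that has every $S_k$ in its interior.

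The pixels form a $\sqrt n\times\sqrt n$ grid with 4-neighbourhoods. A deterministic true labeling $z$ defines regions $Z_k=\{p:z_p=k\}$ with $|Z_k|=\pi_kn+O(n^{3/4})$. Regions need not be connected. The features $x_p\sim N_{z_p}$ are independent.

Let $\mathcal B$ be the set of pixels on the image border or adjacent to another region, and let $B=|\mathcal B|$. We assume throughout that

$$B\le n^{3/4},\qquad \lambda_0\le\lambda\le\log n,\qquad C_0\log\log n\le h=o(n).\tag{3}$$

In particular $T\to\infty$. Each theorem holds for every fixed $\zeta\in(0,1)$, with constants $\lambda_0,C_0$ that depend only on $\zeta$ and the fixed data above. "Whp" means with probability tending to 1 as $n\to\infty$.

A solution is *correct* if $M=K$ and, after renumbering, its parameter errors and its fraction of mislabeled pixels are $o(1)$.

### 2.2 The Plain Energy

**Theorem 1** *Consider energy (1) under (3).*

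*(a) If $\lambda\le(1-\zeta)T/4$, then whp every global minimizer has $M>K$.*

*(b) If $\lambda\ge(1+\zeta)T/4$ and $h\ge8\lambda B$, then whp every global minimizer is correct.*

### 2.3 The Weighted Energy

Mixing weights reward mergers. Write $\pi_J=\sum_{k\in J}\pi_k$. We call the true models *unmergeable* if every $J\subseteq\{1,\dots,K\}$ with $|J|\ge2$ satisfies

$$\min_\theta\sum_{k\in J}\pi_k\,\mathrm{KL}(N_k\|N_\theta)>\sum_{k\in J}\pi_k\log\frac{\pi_J}{\pi_k}.\tag{4}$$

For two regions of equal area and common covariance, this holds as soon as the Mahalanobis distance exceeds $\sqrt{12}$.

**Theorem 2** *Consider energy (2) under (3), with $\lambda\le\frac1{20}\log n$.*

*(a) If the models are unmergeable and $\lambda\ge\frac14\log T$, then whp every global minimizer is correct.*

*(b) For every $\zeta$ there are two unmergeable models in $\mathbb R^2$ for which $\lambda\le\frac{1-\zeta}4\log T$ implies that whp every global minimizer has $M>K$.*

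*(c) If (4) is strictly reversed for some $J$, then whp no global minimizer is correct.*

Suppose now that all $S_k$ are equal. Let $D$ be the largest Mahalanobis distance between two means, and let $r\ge1$ be the largest ratio $\pi_j/\pi_k$ among pairs at that distance. Define

$$\lambda^*=\frac D4\sqrt{2\log T}-\frac{D^2}8+\frac{\log r}4.\tag{5}$$

**Theorem 3** *Consider energy (2) under (3), with $\lambda\le\frac1{20}\log n$ and unmergeable models of common covariance.*

*(a) If $\lambda\ge\lambda^*+\zeta$, then whp every global minimizer is correct.*

*(b) If $\lambda\le\lambda^*-\zeta$, then whp every global minimizer has $M>K$.*

These theorems have the following consequences.

- With a BIC label cost, $h\asymp\log n$, the plain energy needs $\lambda\ge(\frac14-o(1))\log n$. For unmergeable models the weighted energy needs only $\frac14\log\log n$.
- With a constant $\lambda\ge\lambda_0$, no label cost $h=o(n)$ prevents spurious labels in (1), or in (2) in the setting of Theorem 3. This includes $h$ below the range (3), because lowering $h$ cannot reduce the number of labels in a minimizer.
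- In the limit, a larger maximal contrast $D$ requires *more* smoothing.

### 2.4 Local Minima

Call a solution of (2) *stable* if $\theta$ and $\omega$ are optimal for $f$, and no expansion of one of its labels lowers the energy. Alternating the expansion moves of [8] with exact re-estimation stops only at stable solutions.

**Theorem 4** *There is a constant $\gamma_0>0$, depending only on $\zeta$ and the fixed data, with the following property. Under the hypotheses of Theorem 2(a) or 3(a), and with $h\ge\log^2n$, whp every stable solution with energy at most $\min E+\gamma_0n$ is correct.*

## 3 Where the Thresholds Come From

This section is only a guide to the proofs.

**Plain costs.** Consider a feature so extreme that it has probability about $e^{-y}$. A dedicated label saves about $y$ in data cost and pays $4\lambda$ for the surrounding edges. Roughly $ne^{-y}$ pixels can share that label. It is therefore worth its cost when $ne^{-4\lambda}>h$, which gives Theorem 1.

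**Weighted costs.** The same label now has weight about $e^{-y}$, which cancels the saving. It can pay only if the main models are fitted wrongly.

They are fitted slightly wrongly. A fraction $\varepsilon$ of pixels prefer another region's label despite the penalty $4\lambda$. These pixels come from the tails, so a fitted variance can be too small by about $\varepsilon$. At $R$ standard deviations the fitted density is then too small by a factor of about $e^{-\varepsilon R^2}$, and a new label pays once $R^2$ exceeds roughly $1/\varepsilon$.

Enough pixels lie that far out when $R^2\lesssim T$. The transition is thus near $\varepsilon T=1$. In general $\varepsilon$ can be almost $e^{-4\lambda}$, while for a common covariance it is about $e^{-8\lambda^2/D^2}$.

## 4 Discussion

Mixing weights act as a third regularizer. They lower the required smoothing exponentially, and in return they impose condition (4).

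The results are asymptotic, and iterated logarithms grow slowly, so (5) is not a tuning rule for a given image size. We do not treat $\lambda<\lambda_0$, dependent noise, or histogram and geometric models. Theorem 1(b) requires $h\ge8\lambda B$, so for the plain energy with a BIC label cost we prove only the necessary condition. Theorem 4 assumes a near-optimal energy and does not analyze how random proposals reach it.

## A - Coarse Recovery

Constants $c,C>0$ may change from line to line. They never depend on $n$, $\lambda$ or $h$. We use Iverson brackets $[\cdot]$, write $\varphi$ for the standard normal density, and set

$$g_k=\pi_kN_k,\quad q_l=\omega_lN_{\theta_l},\quad \xi_p=x_p-m_{z_p},\quad Y_p=1+|\xi_p|^2,\quad \psi(\beta)=\beta\log(3/\beta).$$

The function $\psi$ is increasing and concave on $[0,1]$. Let $A_l=\{p:f_p=l\}$. Optimal weights are $\omega_l=|A_l|/n$.

By Chebyshev's inequality, any prescribed sum of at most $n$ independent terms with bounded variances is whp within $n^{3/4}$ of its mean. In particular, whp $\sum_pe^{cY_p}\le Cn$. On that event, for all $y>0$ and all pixel sets $A$,

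$$\max_pY_p\le C\log n,\qquad \sum_pY_p[Y_p>y]\le Cne^{-cy},\qquad \sum_{p\in A}Y_p\le Cn\,\psi(|A|/n).\tag{6}$$

The last bound follows from Jensen's inequality.

**Lemma 1** *For every $\eta>0$ there are $\lambda_0,\gamma_0$ such that whp every solution with energy at most $\min E+\gamma_0n$ satisfies the following.*

*(a) For energy (1), $\sum_p\mathrm{KL}(N_{z_p}\|N_{\theta_{f_p}})\le\eta n$.*

*(b) For energy (2) with optimal weights and unmergeable models, the labels can be numbered so that $f_p=z_p$ for all but $\eta n$ pixels and*

$$\delta:=\max_{k\le K}\big(|\omega_k-\pi_k|+|\theta_k-\theta_k^*|\big)\le\eta.$$

**Proof.** Whp the true solution has energy at most $Cn$. Data costs are bounded below, so $|\partial f|\le Cn/\lambda$.

For $A\subseteq Z_k$ put $V_A=\sum_{p\in A}(\xi_p,\ \xi_p\xi_p^\top-S_k)$, and abbreviate $\mathrm{KL}=\mathrm{KL}(N_k\|N_\theta)$. Then

$$\sum_{p\in A}\log\frac{N_\theta}{N_k}(x_p)=-|A|\,\mathrm{KL}+\langle b,V_A\rangle,\qquad b=\big(\Sigma^{-1}(\mu-m_k),\ \tfrac12(S_k^{-1}-\Sigma^{-1})\big).$$

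Since $|b|^2\le C\cdot\mathrm{KL}$, for any $\gamma>0$ this is at most

$$-(1-\gamma)|A|\,\mathrm{KL}+C|V_A|^2/(\gamma|A|).$$

Take $\gamma=\lambda^{-1/6}$ and tile the image by squares of side $\lceil\lambda^{1/6}\rceil$. Apply the bound to each complete square on which $f$ and $z$ are both constant, and to every other pixel singly.

Whp the terms $|V_A|^2/|A|$, summed over all complete squares with constant $z$, total at most $Cn\lambda^{-1/3}$. At most $Cn\lambda^{-2/3}$ pixels are treated singly, so by Cauchy–Schwarz their terms also total at most $Cn\lambda^{-1/3}$. Hence

$$\sum_p\log\frac{N_{z_p}}{N_{\theta_{f_p}}}(x_p)\ge(1-\gamma)\sum_p\mathrm{KL}(N_{z_p}\|N_{\theta_{f_p}})-C\gamma n.\tag{7}$$

The true solution has smooth and label costs $o(n)$. Comparing with it proves (a).

For (b), define on the box $\prod_k[0,\pi_k]$, with $|v|=\sum_kv_k$,

$$G(v)=-|v|\log|v|+\sum_kv_k\log\pi_k+\min_\theta\sum_kv_k\mathrm{KL}(N_k\|N_\theta).$$

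This function is continuous and concave. It vanishes at the vertices $0$ and $\pi_k\mathbf e_k$, and by (4) it is positive at all other vertices. Concavity makes it positive wherever two coordinates are nonzero. On the $k$th axis it equals $v_k\log(\pi_k/v_k)$, and $G(v)/|v|\to\infty$ as $v\to0$. So outside any given neighbourhood of the points $\pi_k\mathbf e_k$, the ratio $G(v)/|v|$ is bounded below by a positive constant.

Let $v_{lk}=\pi_k|A_l\cap Z_k|/|Z_k|$, so that $\sum_lv_l=\pi$ and $\omega_l=(1+o(1))|v_l|$. Let $\epsilon_l\ge0$ be the amount by which $\theta_l$ misses the minimum in $G(v_l)$. Comparison with the true solution, using (7), gives

$$\sum_l\big(G(v_l)+\epsilon_l\big)\le\gamma_0+C\gamma+o(1).$$

If the right side is small enough, labels with $v_l$ far from every $\pi_k\mathbf e_k$ have arbitrarily small total weight. Since $\sum_lv_l=\pi$, exactly one label lies near each $\pi_k\mathbf e_k$. Its model is near $\theta_k^*$ because $\epsilon_l$ is small. ■

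**Proof of Theorem 2(c).** Merging the regions in $J$ lowers the energy of the true solution by at least $cn$ whp. By (7), a correct minimizer lies below the true solution by at most $C\lambda^{-1/6}n+o(n)$. This is a contradiction for large $\lambda_0$. ■

## B - The Plain Energy

**Proof of Theorem 1.** By Lemma 1(a), each $\theta_k^*$ lies within an arbitrarily small constant $\eta$ of a fitted model. Hence $M\ge K$.

*Part (a).* Suppose $M=K$. Fix a direction $v$, choose $k$ minimizing $v^\top S_k^{-1}v$, and scale $v$ so that this minimum is 1. Let $R^2/2=(1-\zeta/3)T$.

The expected number of pixels of $Z_k$ with $|x_p-Rv|\le1$ is at least $cne^{-R^2/2-CR}\ge4h$, so whp there are more than $h$. Each currently has data cost at least $(1-C\eta)R^2/2-CR$. Under a new model $(Rv,S_k)$, each would have data cost at most $C$ and extra smooth cost at most $4\lambda\le(1-\zeta)T$. For small $\eta$ each pixel saves at least 1, contradicting minimality.

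*Part (b).* Fix $s<1$ with $s(1+\zeta)>1$. For $A\subseteq Z_k$ with $|A|=m$, let

$$G_A=\sup_\theta\sum_{p\in A}\log\frac{N_\theta}{N_k}(x_p).$$

We first bound $\mathbb E e^{sG_A}$. The supremum is attained at the sample mean and some $\Sigma\in\mathcal C$. Replace $\Sigma$ by one of $Cm^C$ fixed matrices $\Sigma'$ with $\Sigma\preceq\Sigma'\preceq(1+1/m)\Sigma$, and round the mean to $\mu'\in m^{-1}\mathbb Z^d$. This loses only a constant factor in the likelihood. Since $\int N_{\theta'}^sN_k^{1-s}\le\min(1,Ce^{-c|\mu'-m_k|^2})$,

$$\mathbb E\,e^{sG_A}\le C\sum_{\theta'}\Big(\int N_{\theta'}^sN_k^{1-s}\Big)^m\le Cm^C.$$

Given $f$, call the connected components of the sets $A_l\cap Z_k$ *pieces*. Let $\Gamma$ be the set of edges of $\mathbb Z^2$ that leave some piece. Then $\Gamma$ determines the pieces, and $|\Gamma|\le|\partial f|+4B$. A piece of size $m$ has perimeter at least $4\sqrt m$, so independence gives $\mathbb E\prod_Ae^{sG_A}\le C^{|\Gamma|}$.

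Each connected component of $\Gamma$ in the dual lattice has at least four edges. There are at most $nC^\ell$ possible components with $\ell$ edges. Therefore

$$\mathbb E\sum_\Gamma e^{s(\sum_AG_A-\lambda|\Gamma|)}\le\exp\Big(n\sum_{\ell\ge4}(Ce^{-s\lambda})^\ell\Big)\le\exp\big(Cne^{-4s\lambda}\big).$$

By Markov's inequality, whp every $\Gamma$ satisfies

$$\sum_AG_A-\lambda|\Gamma|\le Cne^{-4s\lambda}+\log n=o(h),$$

where we used $h\ge B\ge\sqrt n$. Since $|\partial z|\le2B$, every solution obeys

$$E(f;\theta)-E(z;\theta^*)\ge h(M-K)-6\lambda B-o(h).$$

This is positive if $M>K$. So minimizers have $M=K$. Because $\lambda\to\infty$, Lemma 1(a) applies with every $\eta>0$, and they are correct. ■

## C - The Weighted Energy Above the Threshold

From now on the models are unmergeable and $\lambda\le\frac1{20}\log n$. We first show that a label of small weight gains little against the true models.

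**Lemma 2** *There are $\eta_0,C_1>0$ such that whp, for all $\theta$ and all $\omega\in[1/n,\eta_0]$,*

$$\sum_p(u_p)_+\le\frac{n\omega}2+C_1\log\log n,\qquad\text{where }u_p=\log\frac{\omega N_\theta}{g_{z_p}}(x_p)+2+4\lambda[p\in\mathcal B].$$

**Proof.** Fix $(\omega,\theta)$ and let $u=\log(\omega N_\theta/g_k)+2$. For $p\in Z_k\setminus\mathcal B$, a change of measure gives

$$\mathbb E\big(e^{u_p/2}[u_p>0]\big)=\frac{e^2\omega}{\pi_k}\,I,\qquad I=\int_{u>0}e^{-u/2}N_\theta.$$

Since $N_\theta\le C$, the condition $u(x)>0$ forces $|x-m_k|>y$, where $y\to\infty$ as $\omega\to0$. We claim that $I\le C/y$.

Put $L=|\mu-m_k|$. If $L\le y/2$, the claim is a Gaussian tail bound. Otherwise use

$$\nabla u=S_k^{-1}(\mu-m_k)+(S_k^{-1}-\Sigma^{-1})(x-\mu).$$

On a ball of radius $cL$ about $\mu$, the derivative of $u$ in the direction of the first term is at least $cL$. Conditional densities of $N_\theta$ on lines in this direction are bounded, so the ball contributes at most $(C/L)\int_0^\infty e^{-u/2}du$. Its complement has mass at most $C/L$. This proves the claim.

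A pixel of $\mathcal B$ contributes at most $\mathbb Ee^{u_p}\le C\omega n^{1/5}$, and $Bn^{1/5}=o(n)$. Thus, for small $\eta_0$ and all $\omega\le e^2\eta_0$,

$$\mathbb E\exp\Big(\tfrac12\sum_p(u_p)_+\Big)\le e^{n\omega/100}.$$

By (6), all $u_p$ are negative unless $|\mu|\le C\sqrt{\log n}$. In that range $\log N_\theta(x_p)$ is $C\log n$-Lipschitz in $\theta$. So there is a fixed net of $(\log n)^C$ pairs such that each relevant $(\omega,\theta)$ has a net point with $\omega'\le e^2\omega$ and $\omega N_\theta\le\omega'N_{\theta'}$ at all the data. Markov's inequality and a union bound over the net finish the proof. ■

Next we control errors among the true labels. Taking $J=\{j,k\}$ and $\theta=\theta_j^*$ in (4) shows that

$$a_{kj}:=\mathbb E_{N_k}\log(g_k/g_j)>0\qquad(j\ne k).$$

Fix $\alpha>0$ with $\alpha\le\zeta$ and $\alpha\le\frac14\min a_{kj}$.

A *droplet* is a connected set $A$ inside one region $Z_k$, together with labels $j_p\in\{1,\dots,K\}\setminus\{k\}$ for $p\in A$. Its *length* $\ell$ counts the edges of $\mathbb Z^2$ that leave $A$ or join differently labeled pixels of $A$. Its *gain* is

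$$\sum_{p\in A}\Big(\log\frac{g_{j_p}}{g_k}(x_p)+\alpha\Big)-\lambda\ell.$$

For $i=1,2$, let $F_i$ be the largest total gain of a family of disjoint droplets, each with at least $i$ pixels.

When the covariance is common, we change coordinates so that it is the identity. We then write

$$D_{kj}=|m_j-m_k|,\qquad t_{kj}=\frac{a_{kj}+4\lambda}{D_{kj}},\qquad a_*=\frac{D^2}2-\log r,\qquad t=\frac{a_*+4\lambda}D.$$

Here $a_{kj}=D_{kj}^2/2+\log(\pi_k/\pi_j)$. For large $\lambda_0$ we have $t=\min t_{kj}$. Also, $\lambda=\lambda^*$ exactly when $t=\sqrt{2\log T}$.

**Lemma 3** *Whp $F_i\le n\rho_i+n^{3/4}$, where*

$$\rho_1=Ce^{-(4+c)\lambda},\qquad\rho_2=Ce^{-6\lambda}.$$

*For a common covariance one may take instead*

$$\rho_1=Ce^{-(t-\alpha/D)^2/2},\qquad\rho_2=Ce^{-t^2/2-ct}.$$

**Proof.** Let $F_i^{(p)}$ be $F_i$ after resampling $x_p$. The Efron–Stein inequality [9] states that $\operatorname{Var}F_i\le\frac12\sum_p\mathbb E(F_i-F_i^{(p)})^2$. Each difference is at most the largest change in a log-ratio at $p$, so the variance is $O(n)$. It remains to sum $\mathbb E(\text{gain})_+$ over droplets.

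A droplet with $m$ pixels and length $\ell$ can be reconstructed by exploring from one pixel. One records which of at most $4m$ edges are counted in $\ell$, and what lies across each of them. For any $\epsilon>0$, the number of such droplets is therefore at most

$$n\binom{4m}{\ell}K^{\ell+1}\le nK(1+\epsilon)^{4m}(K/\epsilon)^\ell.$$

Since $\ell\ge4\sqrt m$, for each fixed $c'>0$ and large $\lambda_0$ we get

$$\sum_{\text{droplets with }m>m_0}e^{-c'm-c'\lambda\ell}\le Cne^{-2c'\lambda\sqrt{m_0}}.\tag{8}$$

*General models.* Each pixel term in the gain has negative mean. A small exponential moment gives $\mathbb E(\text{gain})_+\le Ce^{-c'm-c'\lambda\ell}$. By (8), droplets larger than a suitable constant $m_0$ contribute at most $Cne^{-7\lambda}$.

For $m\le m_0$, choose $s$ slightly above 1 such that all $\int N_j^sN_k^{1-s}$ are finite. Then $\mathbb E(\text{gain})_+\le Ce^{-s\lambda\ell}$. There are $O(n)$ such droplets, with $\ell=4$ if $m=1$ and $\ell\ge6$ otherwise.

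*Common covariance.* The gain is Gaussian, with mean at most $-cm-\lambda\ell$ and variance at most $D^2m$. Expanding $(cm+\lambda\ell)^2/(2D^2m)$ and using $\ell^2\ge16m$ gives

$$\mathbb E(\text{gain})_+\le Ce^{-8\lambda^2/D^2-c'm-c'\lambda\ell}.$$

Since $t^2/2\le8\lambda^2/D^2+C\lambda$, by (8) the droplets larger than a suitable $m_0$ contribute at most $Cne^{-t^2/2-\lambda}$.

The remaining droplets have finitely many types. For each, $\mathbb E(\text{gain})_+\le C\varphi(\tau)$, where

$$\tau=\frac{\sum_{p\in A}(a_{kj_p}-\alpha)+\lambda\ell}{\big(\sum_{p\in A}D_{kj_p}^2\big)^{1/2}}.$$

The coefficient of $\lambda$ is at least $4/D$. If it is larger, then $\tau\ge t+1$ for large $\lambda_0$. If it equals $4/D$, then every $D_{kj_p}=D$ and $\tau\ge((a_*-\alpha)\sqrt m+4\lambda)/D$. This is $t-\alpha/D$ for $m=1$ and at least $t+c$ for $m\ge2$. ■

**Lemma 4** *Put $\bar\delta=C\psi(\rho_1)+Cn^{-1/6}$. Whp the following holds for every global minimizer and, if $h\ge\log^2n$, for every stable solution with energy at most $\min E+\gamma_0n$. Both $\delta$ and the mislabeled fraction are at most $\bar\delta$. If $M>K$, then $h\le Cne^{-c/\bar\delta}$.*

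**Proof.** Apply Lemma 1(b) with a small $\eta\le\eta_0$ to be chosen below. No constant in this proof depends on $\eta$. For $k\le K$,

$$|\log(q_k/g_k)(x_p)|\le C\delta Y_p.\tag{9}$$

Call the labels $l>K$ *extra*, and let $w$ be their total weight.

*Step 1: extra labels are rare.* Expanding label 1 over an extra $A_l$ cuts no new edge and saves $h$. Hence

$$h\le\sum_{p\in A_l}\log(q_l/q_1)(x_p)\le C\sum_{p\in A_l}Y_p.\tag{10}$$

Define

$$\Delta_l=\sum_{p\in A_l}\Big(\log\frac{q_l}{q_{z_p}}(x_p)+4\lambda[p\in\mathcal B]\Big),\qquad X_l=\sum_{p\in A_l}\Big(\log\frac{g_{z_p}}{q_{z_p}}(x_p)-1\Big)_+.$$

Lemma 2 and $n\omega_l=|A_l|$ give

$$\Delta_l\le-\tfrac12|A_l|+C_1\log\log n+X_l.$$

For a global minimizer, relabeling $A_l$ by $z$ changes the energy by at most $\Delta_l-h$. Thus $\Delta_l\ge h\ge C_1\log\log n$.

For a stable solution, add the $K$ inequalities obtained by expanding $k$ over $A_l\cap Z_k$. They give $\Delta_l\ge0$. Moreover, (6), (10) and $h\ge\log^2n$ give $|A_l|\ge c\log n$.

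In both cases $|A_l|\le4X_l$. By (9), a term of $X_l$ vanishes unless $Y_p>c/\delta$. Summing over $l$ and using (6),

$$w\le Ce^{-c/\delta}.\tag{11}$$

*Step 2: other errors are rare.* Let $W=\{p:z_p\ne f_p\le K\}$. Its components within each region are droplets, of total length $\ell_W$. Apart from at most $4B$ of them, the edges counted in $\ell_W$ lie inside a region, are cut by $f$, and are counted once.

Add the $K$ inequalities obtained by expanding $k$ over $Z_k$. Pixels with extra labels contribute at most $Cn\psi(w)$ by (6). Using (11),

$$\sum_{p\in W}\log\frac{q_{f_p}}{q_{z_p}}(x_p)-\lambda\ell_W\ge-Cne^{-c/\delta}-C\lambda B.$$

By (9), each log-ratio here is at most $\log(g_{f_p}/g_{z_p})(x_p)+\alpha/2+CY_p[Y_p>c/\delta]$. Therefore

$$\tfrac\alpha2|W|\le F_1+Cne^{-c/\delta}+C\lambda B.\tag{12}$$

So the mislabeled fraction satisfies $\beta\le C(\rho_1+e^{-c/\delta}+n^{-1/5})$.

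*Step 3: re-estimation.* By (6), the proportion, sample mean and sample covariance of $A_k$ are within $C\psi(\beta)+Cn^{-1/4}$ of their true values. Since $\beta\le\eta$, the sample covariance lies in $\mathcal C$, so these are the fitted parameters. Thus

$$\delta\le C\psi(\rho_1)+Cn^{-1/6}+C\psi(e^{-c/\delta}).$$

Choose $\eta$ so that the last term is at most $\delta/2$ whenever $\delta\le\eta$. This bounds $\delta$, and then $\beta$. The last assertion follows from (10), (6) and (11). ■

**Proof of Theorems 2(a), 3(a) and 4.** If $\lambda\ge\frac14\log T$, then $\rho_1\le CT^{-1-c}$. If $\lambda\ge\lambda^*+\zeta$ with a common covariance, then $t-\alpha/D\ge\sqrt{2\log T}+3\zeta/D$, so $\rho_1\le CT^{-1}e^{-c\sqrt{\log T}}$.

Since $T\le\log n$, both cases give $\bar\delta T\to0$. Hence $Cne^{-c/\bar\delta}<ne^{-T}=h$ for large $n$. Lemma 4 now gives $M=K$ and correctness. ■

## D - The Weighted Energy Below the Threshold

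Give label $j$ the *score* $\log g_j(x_p)-4\lambda[j\ne z_p]$ at pixel $p$, and let $f_p^\circ$ be the label of highest score. Define

$$H_k(x)=(x-m_k)(x-m_k)^\top-S_k,\qquad Q_k=\sum_j\pi_j\,\mathbb E\big(H_k(x_p)[f_p^\circ=k]\ \big|\ z_p=j\big).$$

In the next lemma $t$ is any function of $\lambda$ with $\lambda\le Ct^2$, so $t$ is large when $\lambda_0$ is. A pixel is *tied* if its two highest scores differ by at most $e^{-t^2/4}$.

**Lemma 5** *Assume the following.*

1. *$t^3/\varphi(t)\le T$ and $\psi(\rho_1)\le e^{-2t^2/5}$.*
2. *Both $\rho_2$ and the probability that a pixel is tied are at most $Ce^{-t^2/2-ct}$.*
3. *There are fixed $k$ and $v$, with $v^\top S_k^{-1}v=1$, such that $v^\top S_k^{-1}Q_kS_k^{-1}v\le-c\varphi(t)$.*
4. *For all $R\ge1$ and $j\ne k$, we have $g_j\le Ce^{-cR}g_k$ within distance 1 of $m_k+Rv$.*

*Then whp every global minimizer has $M>K$.*

**Proof.** Lemma 1 gives $M\ge K$, so suppose $M=K$. By assumption 1, $e^{-t^2}\ge c/\log^2n$, so negative powers of $n$ are negligible below. Lemma 4 gives $\delta\le e^{-t^2/3}$.

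*Step 1: $f$ is close to $f^\circ$.* Relabel by $z$ all droplets of $f$ with at least two pixels. This removes their total length from $|\partial f|$, up to $O(B)$ edges. The argument for (12), with $F_2$ in place of $F_1$, shows that they contain at most $Cne^{-t^2/2-ct}$ pixels.

At any other pixel $p\notin\mathcal B$, the label $f_p$ maximizes $\log q_j(x_p)-4\lambda[j\ne z_p]$. If $f_p=z_p$, this holds because changing one label adds at most $4\lambda$ to the smooth cost. If $f_p\ne z_p$, it holds because all four neighbours have label $z_p$.

By (9), such a pixel can have $f_p\ne f_p^\circ$ only if it is tied or $Y_p>ce^{t^2/12}$. So whp $f$ and $f^\circ$ differ on at most $Cne^{-t^2/2-ct}$ pixels.

*Step 2: model $k$ is too narrow.* By Step 1 and (6),

$$\frac1n\sum_{p\in A_k}H_k(x_p)=Q_k+O(t^2e^{-t^2/2-ct}).$$

The fitted parameters are sample moments, so the left side equals $\pi_k(\Sigma_k-S_k)+O(\delta^2)$. Inverting and using assumption 3,

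$$v^\top(\Sigma_k^{-1}-S_k^{-1})v\ge c\varphi(t).$$

*Step 3: a new label pays.* Let $R^2=t^3/\varphi(t)$, so that $\delta R$ is arbitrarily small for large $\lambda_0$. Let $U$ be the ball of radius $1/R$ about $m_k+Rv$. On $U$,

$$\log\frac{q_k}{g_k}\le-c\varphi(t)R^2+C\delta R,\qquad \log\frac{q_j}{g_k}\le C-cR+C\delta R^2\quad(j\ne k).$$

Both bounds are at most $-ct^3$.

Introduce a label with model $(m_k+Rv,S_k)$ and weight $w_0=\int_Ug_k\asymp R^{-d}e^{-R^2/2}$. On $U$ its weighted density is at least $cR^{-d}g_k$. Moving a pixel with $x_p\in U$ to this label therefore saves at least

$$ct^3-d\log R-C-4\lambda\ge10.$$

Since $R^2\le T\to\infty$, we have $nw_0\ge h$ for large $n$. Whp there are at least $nw_0/2$ such pixels, so the total saving is at least $5nw_0$. The label costs $h\le nw_0$, and multiplying the old weights by $1-w_0$ costs at most $2nw_0$. The energy decreases, a contradiction. ■

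**Proof of Theorem 3(b).** Take $t$ as in Appendix C. Then $t\le\sqrt{2\log T}-4\zeta/D$. Together with Lemma 3 this gives assumption 1 and the bound on $\rho_2$.

Let $\mathbf u_{kj}=(m_j-m_k)/D_{kj}$. At a pixel of $Z_k$, label $j$ outscores $k$ exactly when the standard normal variable $y=\mathbf u_{kj}\cdot\xi_p$ exceeds $t_{kj}$.

The probability that two labels $j,j'$ both outscore $k$ is at most $e^{-(1+c)t^2/2}$. Indeed, if their directions differ, then $(\mathbf u_{kj}+\mathbf u_{kj'})\cdot\xi_p>2t$ while $|\mathbf u_{kj}+\mathbf u_{kj'}|<2$. If their directions agree, one distance is below $D$, and its threshold is at least $(1+c)t$. A tie involving the true label has probability at most $Ce^{-t^2/4}\varphi(t)$. This proves assumption 2.

Use $\mathbb E_{N_k}H_k=0$, and note that the coordinates orthogonal to $\mathbf u_{kj}$ are independent of $y$. Up to an error $O(e^{-t^2/2-ct})$,

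$$Q_k=\sum_{j\ne k}\Big(\pi_j\int_{t_{jk}}^\infty\big((D_{kj}-y)^2-1\big)\varphi(y)\,dy-\pi_k\int_{t_{kj}}^\infty(y^2-1)\varphi(y)\,dy\Big)\mathbf u_{kj}\mathbf u_{kj}^\top.$$

Call $(k,j)$ *extremal* if $D_{kj}=D$ and $\pi_j/\pi_k=r$. Extremal pairs have $t_{kj}=t$. All others have $t_{kj}\ge t+c$, so their integrals are absorbed in the error.

Among first members of extremal pairs, choose $k$ with the least $\pi_k$. There are two cases.

- If $r>1$, no pair $(j,k)$ is extremal. Each extremal $(k,j)$ contributes the coefficient $-\pi_kt\varphi(t)$.
- If $r=1$, extremal pairs come in both orders. Each extremal $(k,j)$ contributes $\pi_k\int_t^\infty(D^2-2Dy)\varphi(y)\,dy\le-\pi_kD\varphi(t)$.

So assumption 3 holds with $v=-\mathbf u_{kj}$ for any extremal $(k,j)$. Finally, $|m_i-m_j|\le D$ implies $v\cdot(m_i-m_k)\le-|m_i-m_k|^2/(2D)<0$ for all $i\ne k$. This gives assumption 4, and Lemma 5 applies. ■

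**Proof of Theorem 2(b).** Take $\pi_1=\pi_2=\frac12$, zero means, and

$$S_1=\operatorname{diag}(1,\sigma^2),\qquad S_2=\operatorname{diag}(\sigma^2,1),$$

where $\sigma\ge4$ and $\sigma^{-2}<\zeta$. The left side of (4) is at least $\log\frac{1+\sigma^2}{2\sigma}>\log2$, so the models are unmergeable.

Put $t^2=8\lambda/(1-\sigma^{-2})$. Then $t^2/2\le(1-c)\log T$ and $t^2\le8.6\lambda$. With Lemma 3, this gives assumption 1 and the bound on $\rho_2$.

A pixel of $Z_1$ with feature $(y_1,y_2)$ has $f_p^\circ=2$ exactly on the event $\mathcal E=\{y_1^2-y_2^2>t^2\}$. Conditioning on $y_2$ shows that $\Pr(\mathcal E)\ge c\varphi(t)/t$, and that a tie has probability at most $Ce^{-t^2/4}\varphi(t)$. Region 2 is the same with the coordinates exchanged. This proves assumption 2 and also gives

$$Q_1=\tfrac12\,\mathbb E_{N_1}\big((y_1^2-y_2^2)[\mathcal E]\big)\operatorname{diag}(-1,1).$$

The expectation is at least $t^2\Pr(\mathcal E)\ge c\varphi(t)$.

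Take $k=1$ and $v$ proportional to $(1,2)$. Then $S_1^{-1}v$ is proportional to $(1,2\sigma^{-2})$, which gives assumption 3. Assumption 4 follows from $\log(g_2/g_1)=\frac12(1-\sigma^{-2})(y_1^2-y_2^2)$. Lemma 5 applies. ■
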